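# Clipped-SGD Is Optimal for Arbitrary Private Queries: Tight Bounds for Non-Convex Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) training clips stochastic gradients and adds noise to their sum. One could instead aggregate Hessians, proximal steps, local minimizers, or any other function of a sample. We prove that in high dimension no such choice improves the worst-case sample complexity.

Let the objective be $L$-smooth with initial gap $\Delta$, and let the gradient noise have central $\alpha$-th moment at most $\sigma^\alpha$, where $\alpha\in(1,2]$. Consider algorithms that may evaluate arbitrary functions of individual samples, with outputs of sub-exponential length, provided that the choice of these functions is $(\varepsilon,\delta)$-DP. Reaching gradient norm $\tau$ takes

$$
\widetilde\Theta\left(\frac{\sqrt d}{\varepsilon}\,\frac{L\Delta}{\tau^2}\Big(\frac\sigma\tau\Big)^{\frac{\alpha}{\alpha-1}}\right)\quad\text{and}\quad\widetilde\Theta\left(\frac{\sqrt d}{\varepsilon}\,\frac{\sqrt{L\Delta}}{\tau}\Big(\frac\sigma\tau\Big)^{\frac{\alpha}{\alpha-1}}\right)
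$$

samples with one pass and with many passes, respectively. Versions of DP-Clipped-SGD attain both bounds with high probability. The one-pass lower bound also covers pan-private algorithms with sub-exponential memory. When the noise dominates, it covers sequentially interactive robust shuffle and secure-aggregation protocols with no limit on communication or computation.

## 1 Introduction

Gradient clipping serves two purposes in stochastic optimization. It controls heavy-tailed noise (Zhang et al., 2020; Sadiev et al., 2023), and it bounds the sensitivity of an update, so that Gaussian noise can provide privacy (Abadi et al., 2016). The first purpose favors a high clipping level and the second favors a low one.

Vatan Khah et al. (2025) analyzed this conflict. They proved that DP-Clipped-SGD, at any fixed clipping level, converges with high probability to a neighborhood determined by the clipping bias and the privacy noise. They left the optimality of their bounds open.

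A lower bound for gradient methods would settle only part of that question. The Gaussian mechanism applies to any clipped statistic, and practical systems use this freedom: in federated learning, a client may solve a whole local problem before it reports. The usual hard instances say nothing about such methods, because one informative sample, inspected in full, reveals the solution. This leads to the following question:

> *Can a private method beat DP-Clipped-SGD under heavy-tailed noise by asking the samples for something other than gradients?*

**Our contribution.** We show that in high dimension the answer is no.

1. We determine, up to logarithmic factors, the sample complexity of one-pass and multi-pass algorithms with arbitrary private queries. The curator is trusted, sees exact answers, and has unlimited computation and hidden memory. In the one-pass case, each query only has to be private on its own.
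2. We extend the one-pass lower bound to pan-privacy, shuffling and secure aggregation. In the last two models, messages can be arbitrarily long.
3. We prove a fingerprinting inequality for arbitrary small sets (Lemma C.1). With $o(\sqrt\Gamma/\varepsilon)$ samples, a private algorithm cannot name any set of prior measure $e^{-\Gamma}$ that is likely to contain the next sample.

All lower bounds hold for i.i.d. data and polynomially small $\delta$. They do not cover a curator who inspects the losses through secret, unrestricted queries, as the exponential mechanism does.

## 2 Technical Preliminaries

We consider

$$
\min_{x\in\mathbb R^d}\big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)]\big\},
$$

given $n$ independent samples. A sample is identified with its differentiable loss $f_\xi$. We write $\mathrm{clip}(g,\lambda)$ for the projection of $g$ onto the ball of radius $\lambda$. The letters $c,C$ denote positive constants that depend at most on $\alpha$. Algorithms are measurable, and their queries and messages lie in standard Borel spaces.

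**Assumptions.** We use the non-convex assumptions of Vatan Khah et al. (2025), imposed on all of $\mathbb R^d$.

**Assumption 2.1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.2.** $\nabla f$ is $L$-Lipschitz.

**Assumption 2.3.** For some $\alpha\in(1,2]$ and every $x$, we have $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^\alpha\le\sigma^\alpha$.

**Definition 2.4.** A randomized map $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(S)\in E)\le e^\varepsilon\mathbb P(M(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one sample. Throughout, $\varepsilon\in(0,1]$.

**Types of algorithms.** Fix an integer $B\ge2$.

**Definition 2.5 (One pass with private queries).** For $j=1,\dots,n$, the algorithm uses everything it has seen to choose a query $Q_j$. This is an arbitrary, possibly randomized, map from samples to $\{0,1\}^B$. The algorithm then receives $Q_j(\xi_j)$. For each $j$ separately, $Q_j$ must be an $(\varepsilon,\delta)$-DP function of $(\xi_1,\dots,\xi_{j-1})$.

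This class contains every pan-private algorithm (Dwork et al., 2010) with $B$ bits of memory: the query is the current state and the answer is the next state. It also allows analyses in which each iterate is private but the trajectory is not.

**Definition 2.6 (Many passes with private queries).** The algorithm adaptively chooses functions $Q_1,\dots,Q_B$ from samples to $\{0,1\}$. After choosing $Q_j$, it receives $Q_j(\xi_1),\dots,Q_j(\xi_n)$. The list $(Q_1,\dots,Q_B)$ must be $(\varepsilon,\delta)$-DP.

The answers can be processed secretly and arbitrarily. This allows subsampling, correlated noise, robust aggregation and error feedback.

**Definition 2.7 (Aggregation protocol).** In each round, the server uses the public history to choose a cohort size $k$ and a randomizer $\mathcal R$ with values in a commutative semigroup. It observes the sum of $\mathcal R(\xi)$ over the next $k$ unused samples. The protocol is *robustly* $(\varepsilon,\delta)$-DP if, in every round, the sum over $\lceil k/2\rceil$ samples is already $(\varepsilon,\delta)$-DP.

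Vector addition gives secure aggregation, and multiset union gives the multi-message shuffle model. Robustness is the usual requirement that privacy survive when half of the users drop out (Balcer et al., 2021).

**Success criterion.** An algorithm outputs at most $B$ points. It is *$\tau$-accurate* if, on every instance satisfying Assumptions 2.1–2.3, one of these points has $\|\nabla f\|\le\tau$ with probability at least $1/2$. Thus the lower bounds apply to best-iterate guarantees. The output itself need not be private.

## 3 Related Work

**Private optimization with heavy tails.** For convex losses, see Kamath et al. (2022), Asi et al. (2024) and Lowy (2026). The lower bounds in this line of work come from mean estimation. Koloskova et al. (2023) and Vatan Khah et al. (2025) analyze non-convex DP-Clipped-SGD at arbitrary clipping levels.

**Lower bounds for stationary points.** Carmon et al. (2020) and Arjevani et al. (2023) prove non-private bounds for local oracles, and Zhang et al. (2020) treat heavy tails. We borrow their chain structure and their use of rare informative samples. Under privacy, Arora et al. (2023) and Lowy et al. (2024) leave a gap between their upper bounds and the mean-estimation lower bound for Lipschitz losses. Lowy et al. (2023) ask what is achievable for non-convex losses with a trusted shuffler.

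**Restricted access to data.** Menart and Nikolov (2025) prove convex lower bounds for private first-order oracles. Tyurin (2025) proves non-convex communication bounds for zero-respecting methods with sparsification. In both works, losses are accessed through first-order information.

Our hybrid argument follows Cheu and Ullman (2021), and the use of uninformative users in a robust protocol goes back to Balcer et al. (2021). Hiding one entry among many appears in Shamir (2014). Pointer chasing was used for local privacy by Joseph et al. (2019). Lemma C.1 combines the fingerprinting method (Bun et al., 2014; Dwork et al., 2015b; Cai et al., 2021) with the classical Ornstein–Uhlenbeck interpolation. To our knowledge, no lower bound beyond mean estimation was known for stationary points in the models of Definitions 2.5–2.7.

## 4 Main Results

Define

$$
\mathcal T=\frac{L\Delta}{\tau^2},\qquad \mathcal M=\Big(\frac\sigma\tau\Big)^{\frac\alpha{\alpha-1}}.
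$$

Let $a(x,\xi)$ be $\mathrm{clip}(\nabla f_\xi(x),\lambda)$ with each coordinate rounded toward zero to a multiple of $\tau/(48\sqrt d)$. The rounding only serves to make the answers finite.

---

**Algorithm 1: Mini-batch DP-Clipped-SGD**

Set $x^0=0$. For $k=0,\dots,K-1$:

1. Compute $\hat g_k$ in one of two ways.
   - *One pass:* average $a(x^k,\xi)$ over $m$ fresh samples.
   - *Many passes:* the data are split once into $N$ blocks of size $m_0$. Average $a(x^k,\xi)$ within each block, clip each block average at level $\tau$, and average the results.
2. Set $x^{k+1}=x^k-\gamma(\hat g_k+\omega_k)$, where $\omega_k\sim\mathcal N(0,\sigma_\omega^2I_d)$.

---

**Upper bounds.** The first result uses standard arguments and gives the rates to be matched.

**Theorem 4.1 (Convergence of DP-Clipped-SGD).** Let Assumptions 2.1–2.3 hold, let $\tau\le\min\{\sigma,\sqrt{L\Delta}\}$, and let $\beta,\delta\in(0,1)$. Set

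$$
K=\lceil20\mathcal T\rceil+1,\quad \ell=\Big\lceil\ln\frac{3K}{\beta\delta}\Big\rceil,\quad\gamma=\frac1{5L},\quad\lambda=2\sigma\Big(\frac{48\sigma}\tau\Big)^{\frac1{\alpha-1}},\quad\sigma_\omega=\frac{\tau}{4(\sqrt d+\sqrt{2\ell})}.
$$

For suitable batch sizes, the whole trajectory is $(\varepsilon,\delta)$-DP, and $\min_{k<K}\|\nabla f(x^k)\|\le\tau$ with probability at least $1-\beta$. The one-pass and multi-pass versions use, respectively,

$$
n=O\Big(\mathcal T\mathcal M\frac{\sqrt{\ell(d+\ell)}}\varepsilon\Big)\qquad\text{and}\qquad n=O\Big(\sqrt{\mathcal T}\mathcal M\frac{\sqrt{\ell(d+\ell)}}\varepsilon\Big)
$$

samples.

The two versions satisfy Definitions 2.5 and 2.6 with $B=O(Kd\ln(d\mathcal M))$. The one-pass version can also be run as a robustly private secure-aggregation protocol (Appendix E).

**Lower bounds.** The next three theorems assume

$$
\tau\le c\min\Big\{\sqrt{L\Delta},\frac{\sigma^2}{\sqrt{L\Delta}}\Big\},\qquad d\ge C\,\mathcal T\ln(nBd),\qquad\delta\le\frac{c\,\varepsilon}{n^2d}.\tag{1}
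$$

In particular, $B$ may be exponential in $d/\mathcal T$.

**Theorem 4.2 (One pass).** Under (1), every $\tau$-accurate algorithm satisfying Definition 2.5 has
$$n\ge c\,\mathcal T\mathcal M\sqrt d/\varepsilon.$$

**Theorem 4.3 (Shuffling and secure aggregation).** Assume (1) and $L\Delta\le\sigma^2/4$. Every $\tau$-accurate, robustly $(\varepsilon,\delta)$-DP aggregation protocol whose cohorts have at least $9\ln(100n)$ users has
$$n\ge c\,\mathcal T\mathcal M\sqrt d/\varepsilon.$$
Here $B$ bounds only the number of output points.

**Theorem 4.4 (Many passes).** Under (1), every $\tau$-accurate algorithm satisfying Definition 2.6 has
$$n\ge c\sqrt{\mathcal T}\,\mathcal M\sqrt d/\varepsilon.$$

Table 1 restates the results as rates. The optimal one-pass rate is the non-private rate of Zhang et al. (2020) with $n$ replaced by $n\varepsilon/\sqrt d$. Reusing samples saves a factor of $\sqrt{\mathcal T}$ and no more.

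*Table 1: Optimal gradient norm under (1), up to logarithms, for fixed $L,\Delta,\sigma$ and $\nu=\sqrt d/(n\varepsilon)$.*

| Access to the data | General $\alpha$ | $\alpha=2$ |
|---|---|---|
| One pass, private queries | $\nu^{(\alpha-1)/(3\alpha-2)}$ | $\nu^{1/4}$ |
| Aggregation protocols, as in Theorem 4.3 | $\nu^{(\alpha-1)/(3\alpha-2)}$ | $\nu^{1/4}$ |
| Many passes, private queries | $\nu^{(\alpha-1)/(2\alpha-1)}$ | $\nu^{1/3}$ |

**Comparison with the results by Vatan Khah et al. (2025).** For large $\lambda$, their bound on $\min_k\|\nabla f(x^k)\|^2$ contains the bias term $\sqrt{L\Delta}\,\sigma^\alpha/\lambda^{\alpha-1}$. In Theorem 4.1, the corresponding term is $\tau^2\asymp(\sigma^\alpha/\lambda^{\alpha-1})^2$. Their privacy term does not vanish as $K$ grows, because they use one sample per step and compose over all steps. Mini-batching and parallel composition remove this floor. Theorems 4.2–4.4 show that the remaining trade-off between bias and privacy noise cannot be improved by changing what is clipped.

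**Proof sketch of the main results.** The objective hides a chain
$$u_0\to v_1\to u_1\to\dots\to v_T\to u_T,\qquad T\asymp\mathcal T.$$
The *tags* $u_t$ have logarithmic length and separate coordinates. The *pointers* $v_t$ have dimension $\Theta(d)$ and share one block of coordinates. Every approximate stationary point reveals $u_T$.

A sample carries only one kind of link, and each true link is hidden in a long list of decoys. A single sample is therefore useless, however thoroughly it is inspected. To extract $u_t$, a query must single out a set of measure $e^{-\Omega(d)}$ that is likely to contain a noisy copy of $v_t$. By Lemma C.1, doing this privately takes $\Omega(\sqrt d/\varepsilon)$ informative samples. Heavy tails allow only a $1/\mathcal M$ fraction of the samples to be informative. The $T$ costs add in one pass, and their squares add in many passes.

## 5 Conclusion

In high dimension, clipped gradients with Gaussian noise attain the optimal sample complexity, up to logarithms, among all methods with private queries. Our results leave open the convex case, the regime $d\ll\mathcal T$, pan-privacy with unlimited memory, and algorithms whose queries are both secret and unrestricted.

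## A Notation Table and Auxiliary Facts

| Notation | Explanation |
|---|---|
| $T$ | Number of stages in the chain |
| $b$, $D$ | Dimensions of a tag and of a pointer |
| $p$ | Probability of each of the two rare sample types |
| $\mathcal N_v$ | The law $\mathcal N(v/\sqrt2,I/2)$ of a noisy copy of $v$ |
| $\theta$ | All secrets $(v_1,u_1,\dots,v_T,u_T)$ |
| $\theta_{<t}$ | The secrets $(v_1,u_1,\dots,v_{t-1},u_{t-1})$ |

If $v$ is standard Gaussian and $z\sim\mathcal N_v$, then $z$ is standard Gaussian.

**Lemma A.1 (Pinelis, 1994).** Let $X_i$ be independent centered random vectors with $\|X_i\|\le M$ and $\sum_i\mathbb E\|X_i\|^2\le V$. Then
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2V+2Mr/3}\Big).$$

**Lemma A.2 (Gaussian concentration).** If $g\sim\mathcal N(0,I_D)$, then $\mathbb P(\|g\|>\sqrt D+\sqrt{2\ell})\le e^{-\ell}$ and $\mathbb P(|\|g\|^2/D-1|>0.1)\le2e^{-D/800}$.

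**Lemma A.3 (Bun and Steinke, 2016).** Call a mechanism $\rho$-zCDP if its outputs on adjacent datasets have Rényi divergence at most $r\rho$ for every order $r>1$.

- Adding $\mathcal N(0,\sigma_\omega^2I)$ to a statistic of sensitivity $S$ is $S^2/(2\sigma_\omega^2)$-zCDP.
- The parameters add under adaptive composition.
- For groups of size $k$, the parameter becomes $k^2\rho$.
- A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

## B The Hard Instance

All constants in this appendix are absolute. We use three auxiliary maps.

- $\chi$ is smooth and non-decreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $x\mapsto\bar x$ is a smooth radial $1$-Lipschitz map with $\bar x=x$ for $\|x\|\le20$ and $\|\bar x\|\le21$ everywhere. Its second derivative is bounded independently of the dimension.
- $\psi(s)=\int_0^s\min\{10,2(r-1)_+\}\,dr$.

The variable is $w=(x_1,\dots,x_T,y)\in(\mathbb R^b)^T\times\mathbb R^D$. A tag is an element of $\{\pm b^{-1/2}\}^b$. Fix a public tag $u_0$ and the constant $x_0=4u_0$. The secrets are independent: $u_1,\dots,u_T$ are uniform tags, and $v_1,\dots,v_T\sim\mathcal N(0,I_D)$. We call $\theta$ *regular* if $\|v_t\|^2/D\in[0.9,1.1]$ for all $t$.

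For $0\le t\le T$, define the public gates

$$
o_t=\chi(\|x_t\|-3),\qquad\pi_t=o_t\prod_{l>t}(1-o_l).
$$

Since $o_0=1$, the vector $\pi$ is the law of the last success in independent trials with success probabilities $o_t$.

**Samples.** There are three informative types: read (R), write (W) and check (C). An entry of a check list is a tag $a$. An entry of a read or write list is a pair $(a,z)$ with $z\in\mathbb R^D$. Under the *null law*, $a$ is uniform and $z$ is an independent standard Gaussian. For a large constant $\Lambda$, the entries of stage $t\in[T]$ contribute as follows.

| Type $X$ | Contribution $\varphi_t^X(w;e)$ of an entry $e$ | Planted entry |
|---|---|---|
| R | $-\Lambda\,\pi_{t-1}\,\chi(\langle\bar x_{t-1},a\rangle-1)\,\langle\bar y,z\rangle/\sqrt D$ | $a=u_{t-1}$, $z\sim\mathcal N_{v_t}$ |
| W | $-\pi_{t-1}\,\chi(8\langle\bar y,z\rangle/\sqrt D-1)\,\langle\bar x_t,a\rangle$ | $a=u_t$, $z\sim\mathcal N_{v_t}$ |
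| C | $-\Lambda^2\psi(\langle\bar x_t,a\rangle)$ | $a=u_t$ |

Let $c_1=10^{-5}$. For fixed $x,y$ and a null entry, sub-Gaussian tail bounds give

$$
\mathbb P(\langle\bar x,a\rangle\ge1)\le e^{-c_1b},\qquad\mathbb P(8\langle\bar y,z\rangle\ge\sqrt D)\le e^{-c_1D}.\tag{2}
$$

The list lengths are $N_R=N_C=\lceil e^{c_1b/2}\rceil$ and $N_W=\lceil e^{c_1D/2}\rceil$.

A sample has type R, W or C with probabilities $p_R=p_W=p\le1/16$ and $p_C\in[1/8,1-2p]$. Otherwise it is *blank*. A sample of type $X$ contains one list of length $N_X$ for each stage. Each list has a planted entry at a uniform position and null entries elsewhere. Given $\theta$, all these draws are independent. Put

$$
F_0=\frac{\Lambda^2}2\sum_{t=1}^T(\|x_t\|-2)_+^2+\frac\Lambda2\|y\|^2,
$$

$$
S^X=\sum_{t=1}^T\Big(\sum_{e\in\text{list }t}\varphi_t^X(\cdot\,;e)-(N_X-1)\,\mathbb E_{\rm null}\,\varphi_t^X(\cdot\,;e)\Big).
$$

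The loss is $F_\xi=F_0+S^X/p_X$, or $F_0$ for a blank sample. The decoys cancel in expectation, so

$$
F:=\mathbb E[F_\xi\mid\theta]=F_0+\sum_X\sum_{t=1}^T\mathbb E_{\rm planted}\,\varphi_t^X(\cdot\,;e).
$$

**Lemma B.1 (Gates).** Along every unit direction, $\sum_t|\dot\pi_t|\le C$ and $\sum_t|\ddot\pi_t|\le C$. Moreover, $\sum_t\|\nabla\pi_t\|^2\le C$.

*Proof.* Let $h_l$ be the norm of the $l$-th block of the direction. Each $o_l$ is non-negative with bounded Hessian, so $|\dot o_l|\le C\sqrt{o_l}\,h_l$ and $|\ddot o_l|\le Ch_l^2$. For $l<r$, put
$$q_l=\prod_{i>l}(1-o_i),\qquad q_{lr}=\prod_{i>l,\,i\ne r}(1-o_i).$$
The vector $\pi$ is multi-affine in $o_1,\dots,o_T$, with $\|\partial_l\pi\|_1=2q_l$ and $\|\partial_l\partial_r\pi\|_1=2q_{lr}$.

We have $\sum_lo_lq_l\le1$ and $\sum_{l<r}o_lo_rq_{lr}\le1$. Indeed, the summands are the probabilities of the disjoint events that specify the last success and the last two successes. By Cauchy–Schwarz,

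$$
\|\dot\pi\|_1\le C\sum_lq_l\sqrt{o_l}\,h_l\le C,\qquad\|\ddot\pi\|_1\le C\sum_lh_l^2+C\sum_{l<r}q_{lr}\sqrt{o_lo_r}\,h_lh_r\le C.
$$

The first bound gives $\|\sum_t\pm\nabla\pi_t\|\le C$ for all signs. Averaging the square over random signs proves the last claim. ∎

For regular $\theta$, the write part of $F$ has the form $\sum_t\pi_{t-1}g_t$, where each $g_t$ has bounded value, gradient and Hessian. The same holds for the read part divided by $\Lambda$. By Lemma B.1, these two parts have gradient and Hessian of norm at most $C$ and $C\Lambda$, respectively, with $C$ independent of $\Lambda$.

**Lemma B.2 (Stationary points).** Let $\Lambda$ be a sufficiently large constant and let $\theta$ be regular. If $\|\nabla F(w)\|<1/4$, then $\langle\bar x_T,u_T\rangle\ge1$.

*Proof.* Let $V_t(x)=\frac12(\|x\|-2)_+^2-\psi(\langle\bar x,u_t\rangle)$. Then $\nabla_{x_t}F=\Lambda^2\nabla V_t(x_t)+O(\Lambda)$, so $\|\nabla V_t(x_t)\|\le0.1$ for all $t$. Write $r=\|x_t\|$ and $s=\langle x_t,u_t\rangle$, and let $\phi$ be the angle between $x_t$ and $u_t$.

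*Step 1: every block is off or on.* If $r>20$, then $\|\nabla V_t\|\ge18-10$, which is impossible. Hence

$$
\nabla V_t=(r-2)_+\,x_t/r-\psi'(s)u_t .
$$

Suppose $r>3$. Then $s>0$, since otherwise $\|\nabla V_t\|>1$. The component orthogonal to $u_t$ gives $\sin\phi\le0.1$, so $s\ge0.99r$. If also $r<4$, then $\psi'(s)-(r-2)\ge0.98r$, which is impossible.

So each block is either *off*, with $r\le3$, or *on*, with $4\le r\le20$ and $s\ge3$. In particular, every $o_t$ is $0$ or $1$, and every $\nabla\pi_t$ vanishes.

It remains to show that block $T$ is on. Suppose instead that the last on block, counting $x_0$, is $t-1<T$. Then $\pi_{t-1}=1$ and the other gates vanish.

*Step 2: $y$ is near the pointer.* Put $\hat v=v_t/\sqrt{2D}$, so that $\|\hat v\|^2\in[0.45,0.55]$. We have
$$\nabla_yF=\Lambda\big(y-\nabla_y\langle\bar y,\hat v\rangle\big)+O(1).$$
This gives first $\|y\|\le2$ and then $\|y-\hat v\|\le0.01$. For $z\sim\mathcal N_{v_t}$, the Gaussian variable $\langle y,z\rangle/\sqrt D$ has mean at least $0.44$. Hence
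$$\kappa:=\mathbb E\,\chi(8\langle y,z\rangle/\sqrt D-1)\ge1/2.$$

*Step 3: block $t$ is not stationary.* This block is off, and

$$
\nabla_{x_t}F=\Lambda^2(r-2)_+\,x_t/r-\big(\Lambda^2\psi'(s)+\kappa\big)u_t .
$$

If $r\le2$, its norm is at least $\kappa$. If $r>2$ and $\phi\ge30^\circ$, its norm is at least $\kappa/2$. If $r>2$ and $\phi<30^\circ$, then $\psi'(s)\ge\sqrt3r-2\ge r-2$, so its norm is at least $\kappa$. Each case contradicts $\|\nabla F\|<1/4$. ∎

We now fix $\Lambda$.

**Lemma B.3 (Assumptions).** There is a constant $C_0$ with the following property. If $\theta$ is regular and $e^{c_1b/2}\ge T$, then $F$ is $C_0$-smooth, $F(0)-\inf F\le C_0T$, and at every point $\nabla F_\xi$ is unbiased with

$$
\big(\mathbb E\|\nabla F_\xi-\nabla F\|^\alpha\big)^{1/\alpha}\le C_0\big(p^{-\frac{\alpha-1}\alpha}+\sqrt T\,(1-p_C)^{1/\alpha}\big).
$$

*Proof.* The function $F_0$ and the check part of $F$ are sums of $C$-smooth functions of separate blocks. The other two parts were treated after Lemma B.1. The gap bound holds because $F_0\ge F_0(0)=0$ and the other $3T$ terms are bounded. Unbiasedness follows by dominated differentiation.

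Let $X\in\{R,W\}$. Write $S^X-\mathbb ES^X=\sum_t\pi_{t-1}\tilde g_t$, where the $\tilde g_t$ are independent centered sums over the lists.

Without its gate, one entry has squared value and squared gradient at most $C(1+\|z\|^2/D)$. For a null entry, both vanish outside the corresponding event in (2). By Cauchy–Schwarz, their expectations are at most $C/N_X$. Hence $\mathbb E[\tilde g_t^2+\|\nabla\tilde g_t\|^2]\le C$, and

$$
\mathbb E\|\nabla S^X\|^2\le C+C\sum_t\big(\|\nabla\pi_t\|^2+\pi_t^2\big)\le C.
$$

Let $\mathbf 1_X$ indicate that the sample has type $X$. It follows that $\mathbf 1_X\nabla S^X/p-\mathbb E\nabla S^X$ has $L^\alpha$ norm at most $Cp^{1/\alpha-1}$.

For the check type, $\|\mathbb E\nabla S^C\|\le C\sqrt T$, and $\nabla S^C$ has variance at most $CTN_Ce^{-c_1b}\le C$. Also, $\mathbf 1_C/p_C-1$ has $L^\alpha$ norm at most $C(1-p_C)^{1/\alpha}$. Minkowski's inequality completes the proof. ∎

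**Choice of parameters.** Set

$$
f_\xi(w)=\frac{25C_0\tau^2}{L}F_\xi\Big(\frac{Lw}{5C_0\tau}\Big),\qquad T=\Big\lfloor\frac{\mathcal T}{25C_0^2}\Big\rfloor,\qquad p=\Big(\frac{10C_0\tau}\sigma\Big)^{\frac\alpha{\alpha-1}}.
$$

By (1), $T\ge1$ and $p\le1/16$. This scaling multiplies gradients by $5\tau$. For regular $\theta$, Assumptions 2.1 and 2.2 hold, and the noise has $L^\alpha$ norm at most
$$\sigma/2+\sqrt{L\Delta}\,(1-p_C)^{1/\alpha}.$$
The second term is at most $\sigma/2$ for each of the two choices that we use:

- For Theorems 4.2 and 4.4, take $p_C=1-2p$. Then $(1-p_C)^{1/\alpha}\le20C_0\tau/\sigma$, and (1) applies.
- For Theorem 4.3, take $p_C=1/8$ and use $L\Delta\le\sigma^2/4$.

Next, put

$$
\Omega=1000\,nBT,\qquad b=\Big\lceil\frac{100}{c_1}\ln\Omega\Big\rceil,\qquad D=d-Tb,\qquad\Gamma=\frac{c_1D}8,\qquad\eta=\frac1{1000n}.
$$

By (1), $D\ge d/2\ge b$. Consequently,

$$
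\Gamma\ge12\ln\Omega,\qquad T\sqrt{B/N_R}\le\eta,\qquad\sqrt{B/N_W}\le e^{-\Gamma}.\tag{3}
$$

By Lemma A.2, $\theta$ is regular with probability at least $0.999$.

Let $\mathsf{Hit}$ be the event that some output point, in the coordinates of $F$, satisfies $\langle\bar x_T,u_T\rangle\ge1$. Lemma B.2 and (2) give

$$
\begin{aligned}
&\mathbb P(\mathsf{Hit})\ge0.499&&\text{for a }\tau\text{-accurate algorithm},\\
&\mathbb P(\mathsf{Hit})\le0.001&&\text{if the output is independent of }u_T.
\end{aligned}\tag{4}
$$

## C Bounds on What a Private Query Can Reveal

The first lemma is independent of the construction, and its parameters are arbitrary.

**Lemma C.1 (Fingerprinting for small sets).** Let $v=(v_1,\dots,v_k)$ be standard Gaussian in $(\mathbb R^D)^k$. Given $v$, draw $m$ independent records. Each is a draw from $\mathcal N_v$ with probability $p$, and is $\perp$ otherwise. Let $Q$ be an $(\varepsilon,\delta)$-DP function of the records.

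For each $t$, let $h_t:\mathbb R^D\to[0,1]$ be determined by $(Q,v_1,\dots,v_{t-1})$. Assume that its standard Gaussian mean is always at most $e^{-\Gamma}$, where $\Gamma\ge1$. Put $H_t=\int h_t\,d\mathcal N_{v_t}$.

**(a)** If $k=1$ and $\varepsilon pm\le\sqrt\Gamma/12$, then
$$\mathbb EH_1\le4\max\big\{e^{-\Gamma/2},(\delta\sqrt D/\varepsilon)^{1/2}\big\}.$$

**(b)** If $\delta\sqrt{kD}\le\varepsilon$, then for every $q\in(0,1]$,
$$\frac1k\sum_t\mathbb EH_t^q\le2e^{-q\Gamma}+24\,q\varepsilon pm\sqrt{\Gamma/k}.$$

*Proof.* **Interpolation.** Let $g\sim\mathcal N(0,I_D)$. For $s\ge s_0:=\ln\sqrt2$ and $q\in(0,1]$, define

$$
U_t(s,x)=e^{-\Gamma}+\mathbb E_g\,h_t\big(e^{-s}x+\sqrt{1-e^{-2s}}\,g\big),\qquad G_t=U_t^q,\qquad\Psi(s)=\frac1k\sum_t\mathbb E\,G_t(s,v_t).
$$

Then $\Psi(s_0)\ge\frac1k\sum_t\mathbb EH_t^q$ and $\Psi(\infty)\le2e^{-q\Gamma}$. Each $U_t$ takes values in $[e^{-\Gamma},2]$ and has bounded spatial derivatives. This justifies the differentiations and the integration by parts below.

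Differentiating the Gaussian kernel gives

$$
\nabla\ln U_t=\frac{e^{-s}}{\sqrt{1-e^{-2s}}}\,\mathbb E_\mu[g],
$$

where $\mu$ is a probability measure with density at most $2e^\Gamma$ relative to $\mathcal N(0,I)$. We have $\|\mathbb E_\mu g\|^2\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))\le4\Gamma$. Therefore

$$
\|\nabla G_t\|\le3qe^{-s}\sqrt\Gamma\,G_t.\tag{5}
$$

Let $\mathcal LG=\operatorname{tr}\nabla^2G-\langle x,\nabla G\rangle$ be the Ornstein–Uhlenbeck generator. Then $\partial_sU_t=\mathcal LU_t$. Concavity of $u\mapsto u^q$ gives $\partial_sG_t\ge\mathcal LG_t$.

**Integration by parts.** Put $g_i=\sqrt2z_i-v$ if record $i$ equals $z_i$, and $g_i=0$ if it equals $\perp$. Given $v$, the vector $g_i$ is standard Gaussian with probability $p$ and zero otherwise.

Given the records and $Q$, the vector $v$ is Gaussian, and its log-density has gradient $-v+\sum_ig_i$. For each $t$, integrate by parts in $v_t$ with the other blocks fixed. The function $h_t$ is then fixed as well. With $Z=(\nabla G_t(s,v_t))_{t\le k}$, we obtain

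$$
k\Psi'(s)\ge\sum_t\mathbb E\,\mathcal LG_t(s,v_t)=-\sum_{i=1}^m\mathbb E\langle Z,g_i\rangle.\tag{6}
$$

By (5), $\|Z\|\le M:=6qe^{-s}\sqrt{\Gamma k}$.

**Privacy.** Let $Z'$ be obtained by rerunning the mechanism with record $i$ resampled given $v$. Condition on $v$ and on both datasets. Apply DP to the positive and negative parts of $\langle Z,g_i\rangle$, each of which is at most $M\|g_i\|$. After averaging,

$$
\mathbb E\langle Z,g_i\rangle\le\mathbb E\langle Z',g_i\rangle+(e^\varepsilon-1)\,\mathbb E|\langle Z',g_i\rangle|+2\delta M\,\mathbb E\|g_i\|.
$$

The vector $Z'$ is independent of $g_i$ and has the same law as $Z$. Hence

$$
\mathbb E\langle Z,g_i\rangle\le2p\big(\varepsilon\,\mathbb E\|Z\|+\delta M\sqrt{kD}\big).\tag{7}
$$

**Proof of (b).** The right side of (7) is at most $4p\varepsilon M$. Insert this into (6) and integrate over $s\ge s_0$.

**Proof of (a).** Now (5) gives $\mathbb E\|Z\|\le3qe^{-s}\sqrt\Gamma\,\Psi$. Put $\delta'=\delta\sqrt D/\varepsilon$. Then

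$$
\Psi'\ge-6q\varepsilon pm\sqrt\Gamma\,e^{-s}(\Psi+2\delta')\ge-\tfrac12q\Gamma e^{-s}(\Psi+2\delta').
$$

Integrating gives $\Psi(s_0)\le e^{q\Gamma/2}(2e^{-q\Gamma}+2\delta')$. Let $\zeta=\max\{e^{-\Gamma/2},\sqrt{\delta'}\}$. We may assume $\zeta<1$, and we take $q=2\ln(1/\zeta)/\Gamma\le1$. Then $\mathbb EH_1\le\Psi(s_0)\le4\zeta$. ∎

We return to the construction. Let $\mathcal D_\theta$ be the law of a sample. Its *level-$t$ truncation* $\mathcal D_\theta^t$ keeps the planted entries in the read lists of stages at most $t$, and in the write and check lists of stages less than $t$. All other lists are entirely null.

The truncation depends only on $(\theta_{<t},v_t)$. It depends on $v_t$ only through one draw from $\mathcal N_{v_t}$, which is present with probability $p$. We call the remaining secrets $(u_t,v_{t+1},\dots,u_T)$ the *tail*.

A channel has *capacity at most $B$* if the mutual information between its input and output is at most $B$ nats for every input law.

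**Lemma C.2 (Decoys).** Fix $t$ and a channel $\mathcal K$ on samples with capacity at most $B$. There is a function $h:\mathbb R^D\to[0,1]$, determined by $(\mathcal K,\theta_{<t})$, with standard Gaussian mean at most $e^{-\Gamma}$, such that for every $v_t$,

$$
\mathbb E_{\rm tail}\,\mathrm{TV}(\mathcal K\mathcal D_\theta,\mathcal K\mathcal D_\theta^t)\le\eta+\int h\,d\mathcal N_{v_t}.
$$

Post-processing the output of $\mathcal K$ can only decrease $h$.

*Proof.* Consider one null list $(e_1,\dots,e_N)$ that is independent of the rest of the sample. Let $A$ be the output of the channel and $P$ its law. Let $P^e$ be the output law when $e$ is planted at a uniform position.

Since the entries are independent, $\sum_lI(e_l;A)\le B$. Convexity and Pinsker's inequality give

$$
\mathbb E_{e\sim\rm null}\mathrm{TV}(P^e,P)\le\frac1N\sum_l\sqrt{I(e_l;A)/2}\le\sqrt{B/N}.\tag{8}
$$

By convexity, it suffices to prove the lemma for each sample type. Pass from $\mathcal D_\theta^t$ to $\mathcal D_\theta$ by planting the missing entries in increasing order of stage.

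Consider any of these entries other than the write entry of stage $t$. It involves only tail secrets that appear in no previously planted list of that type. After averaging over these secrets, it has the null law. By convexity and (8), planting it costs at most $\sqrt{B/N_R}$ in expected total variation. By (3), these costs sum to at most $\eta$.

For the write entry of stage $t$, define $h(z)=\mathbb E_a\mathrm{TV}(P^{(a,z)},P)$, where $P$ is the output law on a truncated write sample. That sample depends only on $\theta_{<t}$. The cost of planting is at most $\int h\,d\mathcal N_{v_t}$. By (8) and (3), the Gaussian mean of $h$ is at most $e^{-\Gamma}$. The last claim is the data-processing inequality. ∎

## D Missing Proofs: Lower Bounds

### Proof of Theorem 4.2

Let $m=\lfloor\sqrt\Gamma/(12\varepsilon p)\rfloor+1$, and suppose $n\le mT$. Assign level $\lceil i/m\rceil$ to sample $i$. In *hybrid $j$*, samples $1,\dots,j$ are truncated at their levels, and the remaining samples come from $\mathcal D_\theta$. Hybrid $0$ is the real experiment. In hybrid $n$, the output is independent of $u_T$.

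Compare hybrids $j-1$ and $j$, and let $t=\lceil j/m\rceil$. They agree until $Q_j$ is chosen. Afterwards, the execution depends on $\xi_j$ only through the answer. So the laws of $(\theta,\text{output})$ differ in total variation by at most

$$
\mathbb E\,\mathrm{TV}(Q_j\mathcal D_\theta,Q_j\mathcal D_\theta^t).\tag{9}
$$

All earlier samples are truncated, so the tail is independent of $(Q_j,\theta_{<t},v_t)$. By Lemma C.2, (9) is at most $\eta+\mathbb E\int h\,d\mathcal N_{v_t}$, where $h$ is determined by $(Q_j,\theta_{<t})$.

Condition on $\theta_{<t}$. At most $m-1$ earlier samples depend on $v_t$. Each can be generated from one record of Lemma C.1 and independent randomness. The query $Q_j$ is DP in these records. Lemma C.1(a) therefore bounds (9) by

$$
\eta+4\max\big\{e^{-\Gamma/2},(\delta\sqrt D/\varepsilon)^{1/2}\big\}\le\frac1{100n},\tag{10}
$$

where we used (1) and (3).

Summing over $j$ contradicts (4). Hence $n>mT\ge T\sqrt\Gamma/(12\varepsilon p)$. The theorem follows because $T\ge c\mathcal T$, $\Gamma\ge cd$ and $1/p\ge c\mathcal M$. ∎

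### Proof of Theorem 4.3

The full transcript is $(\varepsilon,\delta)$-DP. Indeed, a sample affects one round directly, and the sum in that round is a private half-sum plus an independent remainder.

Use the same hybrids. Let $Q_j$ be the history before the round that contains sample $j$, together with that round's $k$ and $\mathcal R$. It is a DP function of $\xi_1,\dots,\xi_{j-1}$. If sample $j$ is never used, changing it has no effect.

Given $(\theta,Q_j)$, each of the other $k-1$ users in this round is independently blank with probability at least $3/4$. By Hoeffding's inequality, at least $\lceil k/2\rceil-1$ of them are blank, except with probability $e^{-(k-1)/8}\le1/(100n)$.

On this event, add the contribution of user $j$ to those of the first $\lceil k/2\rceil-1$ other blank users. The execution depends on $\xi_j$ only through this partial sum. Blank users all hold the same public loss. So the partial sum is the output of a channel $\mathcal K(\cdot\mid\xi_j)$ that is determined by $Q_j$ alone. By robustness, this channel is $(\varepsilon,\delta)$-DP.

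Let $\mathcal K_0$ be its output law on a blank sample. Define $\mathcal K'(\cdot\mid\xi)$ by taking the minimum of the measures $\mathcal K(\cdot\mid\xi)$ and $e^\varepsilon\mathcal K_0$, and distributing the missing mass according to $\mathcal K_0$. The missing mass is at most $\delta$. Thus $\mathcal K'$ is within $\delta$ of $\mathcal K$ in total variation, and $\mathcal K'(\cdot\mid\xi)\le4\mathcal K_0$. Its capacity is therefore at most $\ln4\le B$.

The argument for (10) now applies to $\mathcal K'$. Consecutive hybrids differ by at most $2/(100n)+2\delta$, and we conclude as before. ∎

### Proof of Theorem 4.4

Write $Q=(Q_1,\dots,Q_B)$. Every prefix $Q_{\le j}$ defines a channel of capacity at most $B$. Let $H_t(Q_{\le j})$ be the corresponding integral $\int h\,d\mathcal N_{v_t}$ from Lemma C.2. It is non-decreasing in $j$ and equals zero at $j=0$.

**Step 1: the queries must locate each pointer.** Fix $t$. Let $\mathbb P$ be the real experiment, and let $\mathbb P^t$ be the experiment in which all samples come from $\mathcal D_\theta^t$. Let $J$ be the largest $j$ with $H_t(Q_{\le j})\le\eta$. The *stopped view* consists of $\theta$, the algorithm's internal randomness, and all answers to $Q_{\le J}$.

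Given $\theta$ and the internal randomness, the stopped view is a leaf of a finite decision tree. Reaching a given leaf is a product event of the form $\{Q_{\le J}(\xi_i)=a_i\text{ for all }i\}$. Hence the likelihood ratio of $\mathbb P$ to $\mathbb P^t$ at the observed leaf is $\prod_iR(\xi_i)$, where

$$
R(\xi)=\frac{(Q_{\le J}\mathcal D_\theta)\{Q_{\le J}(\xi)\}}{(Q_{\le J}\mathcal D_\theta^t)\{Q_{\le J}(\xi)\}}.
$$

We set $R=1$ when the denominator vanishes. The total variation distance between the two laws of the stopped view is

$$
\mathbb E^t\Big(1-\prod_iR(\xi_i)\Big)_+\le\sum_i\mathbb E^t\big(1-R(\xi_i)\big)_+.
$$

For a fresh $\xi'\sim\mathcal D_\theta^t$, the conditional mean of $(1-R(\xi'))_+$ equals $\mathrm{TV}(Q_{\le J}\mathcal D_\theta,Q_{\le J}\mathcal D_\theta^t)$. Under $\mathbb P^t$, the tail is independent of $(Q,J,\theta_{<t},v_t)$. Lemma C.2 and the definition of $J$ therefore give $\mathbb E^t(1-R(\xi'))_+\le2\eta$.

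The quantity $(1-R(\xi))_+$ is a $[0,1]$-valued function of $(\theta,Q,\xi)$. Comparing with a run in which $\xi_i$ is resampled, privacy of $Q$ gives

$$
\mathbb E^t\big(1-R(\xi_i)\big)_+\le2e^\varepsilon\eta+\delta.
$$

So the two laws of the stopped view differ by at most $n(6\eta+\delta)\le0.007$.

The event $\mathsf{Hit}\cap\{H_t(Q)\le\eta\}$ is determined by the stopped view, since $J=B$ on it. By (4), it has probability at most $0.001$ under $\mathbb P^t$, and hence at most $0.008$ under $\mathbb P$. Using (4) again,

$$
\mathbb P\big(H_t(Q)>\eta\big)\ge0.49\qquad\text{for every }t.\tag{11}
$$

**Step 2: locating all pointers is expensive.** Work under $\mathbb P$ and condition on the tags. A sample depends on $v=(v_1,\dots,v_T)$ only through one draw from $\mathcal N_v$, which is present with probability $2p$.

Apply Lemma C.1(b) with $k=T$, $m=n$ and $q=4/\Gamma$, and average over the tags. Its condition on $\delta$ follows from (1). By (3), $\eta^q\ge e^{-1/3}$. Together with (11), this gives

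$$
0.49\,e^{-1/3}\le\frac1T\sum_t\mathbb E\,H_t(Q)^q\le2e^{-4}+\frac{192\,\varepsilon pn}{\sqrt{\Gamma T}}.
$$

Therefore $n\ge\sqrt{\Gamma T}/(640\,\varepsilon p)\ge c\sqrt{\mathcal T}\mathcal M\sqrt d/\varepsilon$. ∎

## E Missing Proofs: Upper Bounds

The clipping level of Theorem 4.1 satisfies
$$\lambda\ge96\sigma,\qquad\sigma^\alpha(2/\lambda)^{\alpha-1}=\tau/48,\qquad\lambda/\tau=\Theta(\mathcal M).$$

**Lemma E.1 (Clipped averages).** Fix $x$ with $\|\nabla f(x)\|>\tau$, and let $u=\mathrm{clip}(\nabla f(x),\lambda)$. The average of $a(x,\xi)$ over $m$ independent samples is within $\|u\|/16$ of $u$, except with probability $2e^{-cm\tau/\lambda}$.

*Proof.* Write $g=\nabla f(x)$, $X=\nabla f_\xi(x)$ and $Y=\mathrm{clip}(X,\lambda)$. Note that $\|u\|\ge\tau$.

If $\|g\|>\lambda/2$, non-expansiveness of clipping gives $\|\mathbb EY-u\|\le\sigma\le\|u\|/48$. Otherwise $u=g$, and

$$
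\|\mathbb EY-u\|\le\mathbb E\big(\|X-g\|-\lambda/2\big)_+\le\sigma^\alpha(2/\lambda)^{\alpha-1}=\tau/48 .
$$

In both cases, $\mathbb E\|Y-u\|^2\le(2\lambda)^{2-\alpha}\sigma^\alpha\le\lambda\tau$. By Lemma A.1, the sampling error exceeds $\tau/48$ with probability at most $2e^{-cm\tau/\lambda}$. Rounding adds at most $\tau/48$. ∎

### Proof of Theorem 4.1

For a large constant $C$, take

$$
m=\Big\lceil C\frac\lambda\tau\frac{\sqrt{\ell(d+\ell)}}\varepsilon\Big\rceil,\qquad m_0=\Big\lceil C\frac\lambda\tau\Big\rceil,\qquad N=\Big\lceil C\frac{\sqrt{K\ell(d+\ell)}}\varepsilon\Big\rceil .
$$

The sample sizes $Km$ and $Nm_0$ have the stated orders.

**Privacy.** In the one-pass version, a sample enters one step, with sensitivity $2\lambda/m$. In the multi-pass version, a block enters $K$ steps, each with sensitivity $2\tau/N$. By Lemma A.3, both trajectories are $\rho$-zCDP with $\rho=\varepsilon^2/(16\ell)$, and hence $(\varepsilon,\delta)$-DP.

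For secure aggregation, each user adds $\mathcal N(0,m\sigma_\omega^2I)$ to $a(x^k,\xi)$. The cohort average then has the required law. A half-sum is $2\rho$-zCDP, which still implies $(\varepsilon,\delta)$-DP.

**Accuracy of the updates.** Let $u^k=\mathrm{clip}(\nabla f(x^k),\lambda)$ in the one-pass version, and $u^k=\mathrm{clip}(\nabla f(x^k),\tau)$ in the multi-pass version. We claim that, for each $k$, the implication

$$
\|\nabla f(x^k)\|>\tau\quad\Longrightarrow\quad\|\hat g_k+\omega_k-u^k\|\le\|u^k\|/2\tag{12}
$$

fails with probability at most $3e^{-\ell}$. By Lemma A.2, $\|\omega_k\|\le\tau/4$ except with probability $e^{-\ell}$. For one pass, the claim now follows from Lemma E.1.

For many passes, we use a moment argument in the style of Dwork et al. (2015a). Call a block *bad at $x$* if $\|\nabla f(x)\|>\tau$ and its average violates the conclusion of Lemma E.1. At any fixed $x$, this has probability at most $10^{-5}$.

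Fix $\ell$ blocks. Resampling them makes $x^k$ independent of them, and changes its law by order-2 Rényi divergence at most $2\rho\ell^2\le2\ell$. By Cauchy–Schwarz, all $\ell$ blocks are bad at $x^k$ with probability at most $(e\cdot10^{-5/2})^\ell$.

If at least $N/16$ blocks are bad, a uniformly random $\ell$-subset is entirely bad with probability at least $32^{-\ell}$, because $N\ge32\ell$. So at least $N/16$ blocks are bad with probability at most $(32e\cdot10^{-5/2})^\ell\le e^{-\ell}$.

Clipping at level $\tau$ has local Lipschitz constant at most $\tau/r$ at radius $r$. Hence, when $\|\nabla f(x^k)\|>\tau$, every good block contributes a vector within $\tau/15$ of $u^k$. The total error is at most $\tau/15+2\tau/16+\tau/4<\tau/2$, which proves the claim.

**Descent.** With probability at least $1-3Ke^{-\ell}\ge1-\beta$, (12) holds for all $k<K$. Whenever $\|\nabla f(x^k)\|>\tau$, smoothness then gives

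$$
f(x^{k+1})\le f(x^k)-\frac\gamma2\|u^k\|^2+\frac{9L\gamma^2}8\|u^k\|^2\le f(x^k)-\frac{\tau^2}{20L}.
$$

This cannot happen in all $K>20L\Delta/\tau^2$ steps, so some iterate satisfies $\|\nabla f(x^k)\|\le\tau$. ∎
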